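\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathsf M}
\newcommand{\A}{\mathcal A}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tail}{\mathsf{Tail}}
\newcommand{\Load}{\operatorname{load}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Var}{\operatorname{Var}}

\title{Integer Exponents in the Maximum-Load Tail of\\ Binary Linear Hashing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\M(S,h)$ be the maximum load when a set $S$ of $n=2^\ell$ keys is hashed
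into $n$ bins by a uniformly random $\F_2$-linear map $h$. For an integer
threshold $T$, define $K\in(0,T)$ by $T\ln(T/K)-T+K=\ln n$. Bshouty, refining
the method of Jaber, Kumar and Zuckerman, proved that
$\Pr[\M(S,h)\ge T]=O(K^{-2})$. This is only a constant when $K$ is bounded,
which is the range that governs the second-order term of the expected load.

We determine the worst-case tail in this range, as $n\to\infty$. If $K>1$ is
bounded and stays away from $1,2,4,\dots$, then
\[
 \sup_S\Pr[\M(S,h)\ge T]=\Theta\bigl(T^{-\lceil\log_2K\rceil}\bigr).
\]
Thus the exponent is an integer, and it jumps when $K$ crosses a power of two.
For the remaining bounded $K\ge1$ we determine the tail up to a factor
polylogarithmic in $T$. Away from the jumps, the upper bound extends to
unbounded $K$ and to any number $m\ge n$ of keys, with a factor $K^{O(1)}$ in
place of the constant.

For $n$ keys we also show that the worst-case expected maximum load exceeds
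the fully independent one by at most $2+o(1)$, and by at least a positive
constant for infinitely many $\ell$.
\end{abstract}
\newpage
\tableofcontents

\section{Introduction}

The slowest lookup in a hash table with chaining is decided by its fullest bin.
This note asks how often a random binary linear map produces a bin that is
fuller than fully independent hashing would predict.

Let $n=2^\ell\ge2$, let $S\subseteq\F_2^u$ be a set of $m\ge1$ keys, and put
$\lambda:=m/n$. For a uniformly random linear map $h:\F_2^u\to\F_2^\ell$, write
\[
 \Load_h(y):=|h^{-1}(y)\cap S|,\qquad \M(S,h):=\max_y\Load_h(y).
\]
For a positive integer $T$, the \emph{worst-case tail} is
\[
 \Tail(T):=\sup_{u,\ |S|=m}\ \Pr_h[\M(S,h)\ge T].
\]
We write $\log$ for the logarithm to base $2$. We take $m=n$ in this
introduction unless we say otherwise.

We measure a threshold by the number of keys that would make it typical. Let
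\[
 I(\mu,T):=T\ln(T/\mu)-T+\mu\qquad(0<\mu\le T)
\]
be the Poisson rate function, which decreases in $\mu$. Define
$K=K(T)\in(0,T/\lambda)$ by
\begin{equation}\label{eq:K}
 I(K\lambda,T)=\ln n,
 \qquad\text{that is,}\qquad
 K=\frac{T}{e\lambda n^{1/T}}\,e^{K\lambda/T}.
\end{equation}
Informally, fully independent hashing needs about $Km$ keys to reach load $T$.

\subsection{Earlier bounds on the maximum load}

Alon, Dietzfelbinger, Miltersen, Petrank and Tardos~\cite{ADMPT} bounded the
expected maximum load by $O(\log n\log\log n)$. Jaber, Kumar and
Zuckerman~\cite{JKZ} obtained the optimal order $\log n/\log\log n$, together
with a tail bound $O(R^{-2})$ at $R$ times this value. Kumar and
Mon~\cite{KM} obtained the optimal order of the expectation over every fixed
finite field.

The closest earlier work is that of Bshouty~\cite{Bsh}. By tuning the base of
the potential used in~\cite{JKZ}, he proved
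\begin{equation}\label{eq:Bsh}
 \Pr\left[\M(S,h)\ge R\frac{\ell}{\log\ell}\right]
 =O\left(\frac{(\ln\ell)^2}{R^2\ell^{2-2/R}}\right)
\end{equation}
for $R>1$ such that $R\ell^{1-1/R}/\ln\ell$ exceeds an absolute constant. In
terms of \eqref{eq:K}, his bound is $\Tail(T)=O(K^{-2})$, and in this form he
proved it for every $m$. Integrating \eqref{eq:Bsh} from
\begin{equation}\label{eq:R}
 R=1+\frac{\ln\ln\ell+F}{\ln\ell},
\end{equation}
with $F$ a large constant, gave him an expectation bound that agrees with fully
independent hashing to second order. At the thresholds \eqref{eq:R}, the
parameter $K$ is bounded and \eqref{eq:Bsh} does not tend to zero.

\subsection{Our result and comparison with the quadratic tail}

Fix an integer $c\ge1$ and $0<\eps\le1/3$. Our main result,
Theorem~\ref{thm:main}, shows that for large $n$,
\[
 \Tail(T)=\Theta(T^{-c})
 \qquad\text{whenever}\qquad
 (1+\eps)2^{c-1}\le K\le(1-\eps)2^c .
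\]
So the tail is already $O(1/T)$ at $K=1.01$, it is still $\Omega(1/T)$ at
$K=1.99$, and it is $\Theta(1/T^2)$ at $K=2.01$. For example, at the threshold
\eqref{eq:R} with $F=3$, the constant given by \eqref{eq:Bsh} is replaced by the
exact order $(\log\log n/\log n)^3$.

The upper bound in fact has the form $(C_\eps/T)^c$, uniformly in $c$. Since
$K<T$, the case $c=2$ already implies \eqref{eq:Bsh}.

Theorem~\ref{thm:jumps} describes the jumps. Write $\delta_+:=\max\{\delta,0\}$.
For fixed $c\ge1$ and large $n$, up to factors polylogarithmic in $T$,
\[
 \Tail(T)\approx
 \begin{cases}
  (1+\delta T)^{-1}, & K=1+\delta,\quad 0\le\delta\le1/100,\\[2pt]
  T^{-c-1}+(\delta_+/T)^c, & K=(1-\delta)2^c,\quad |\delta|\le1/100.
 \end{cases}
\]
Together, the two theorems cover all bounded $K\ge1$.

The lower bound explains the integer exponent. Suppose the keys lie in a
subspace with $O(nT/2^c)$ elements. With probability about $T^{-c}$, the map
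sends this subspace onto only $n/2^c$ bins, which multiplies the average load of
those bins by $2^c$. Our upper bound says that no key set gains an intermediate
factor at an intermediate cost.

\subsection{The tail of one prescribed bucket}

The proof rests on a similar statement for one bucket. For $m$ nonzero keys, a
fixed bin $y$, an integer $c\ge1$ and $0<\eps\le1$, we prove
\[
 \Pr[\Load_h(y)\ge r]\le2\left(\frac{2^{14}}{\eps^2r}\right)^c
 \qquad\text{whenever}\qquad r\ge(1+\eps)2^{c-1}\lambda .
\]
Bshouty~\cite{Bsh} proved the bound $O(\lambda^a2^{-a^2})$ at load $2^a-1$, and
showed that it is sharp when $m$ is a power of two. Saks, Srinivasan and
Valieva~\cite{SSV} gave a version for other fields and for weakly random keys.
At $r=\kappa\lambda$, with $\kappa>1$ fixed and $\lambda$ large, the tuple
counting of~\cite{Bsh} gives $O(r^{-\log\kappa})$. Our bound rounds this exponent
up to an integer.

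\subsection{The expected maximum load}

Let $M_n$ be the maximum load of $n$ fully independent keys in $n$ bins.
Theorem~\ref{thm:expectation} states that
\[
 0<\limsup_{\ell\to\infty}\Bigl(\sup_{|S|=n}\E[\M(S,h)]-\E[M_n]\Bigr)\le2.
\]
The upper bound only needs Jensen's inequality and the potential of~\cite{JKZ}.
The lower bound shows that the additive constant cannot be replaced by $o(1)$
for all $\ell$.

\subsection{The dense regime}

Dhar and Dvir~\cite{DD}, Jaber, Kumar and Zuckerman~\cite{JKZ}, and
Lund~\cite{Lund} proved two-sided bounds for large $\lambda$. For
$0<\tau\le1$, Lund shows that all loads are within $(1\pm\tau)\lambda$ except
with probability $O(\log n/(\tau^2\lambda))$. Our results concern only the upper
tail, but they give its order. Let $\kappa>1$ be fixed and not a power of two.
If $n\to\infty$ and $\lambda/\log n\to\infty$, then
$K(\lceil\kappa\lambda\rceil)\to\kappa$, and Theorem~\ref{thm:main} gives
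$\Tail(\lceil\kappa\lambda\rceil)=\Theta(\lambda^{-\lceil\log\kappa\rceil})$.

\subsection{Method and organization}

We use the exponential potential of~\cite{JKZ}, which appeared earlier in list
decoding~\cite{GHSZ,LW}, and we tune its base to the threshold as
in~\cite{Bsh}. In~\cite{JKZ,Bsh} the kernel is revealed in a random order. We
choose the order instead. If many kernels have a heavy coset, then we can build
one of them using only vectors that keep the potential small, which is a
contradiction.

Three further ideas are borrowed. We apply the tuple counting of~\cite{Bsh}
both to keys and to Fourier characters. Passing from a flat to a random subflat
is a device of Dhar and Dvir~\cite{DD}, also used by Lund~\cite{Lund}.
Restricting a family of subspaces to a hyperplane is the ``zoom-out'' from the
study of the Grassmann graph~\cite{KMS}.

Section~\ref{sec:bucket} treats one bucket. Section~\ref{sec:main} proves the
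main theorem, Section~\ref{sec:jumps} treats the jumps, and
Section~\ref{sec:expectation} treats the expectation.
Appendix~\ref{app} proves two lemmas stated in Section~\ref{sec:jumps}.

\section{A fixed-bucket bound with integer exponents}\label{sec:bucket}

All our upper bounds are proved for random subspaces. The reduction is the one
in~\cite{Bsh}. Appending zero coordinates to the keys does not change the
distribution of the loads, and $h$ fails to be surjective with probability at
most $2^{\ell-u}$. The kernel of a random surjection is a uniform subspace of
dimension $u-\ell$. Our bounds do not depend on $u$, so we may let $u\to\infty$.

In this section $G$ is a finite vector space over $\F_2$, the set
$D\subseteq G\setminus\{0\}$ has density $\alpha:=|D|/|G|$, and $V\le G$ is a
uniform subspace of dimension $j$. We write
$\gamma:=\prod_{s\ge1}(1-2^{-s})>1/4$.

\subsection{Intersections with a random subspace}

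We first restate the fixed-bucket bound of~\cite{Bsh} for subspaces.

\begin{lemma}[Counting independent tuples]\label{lem:tuples}
For every integer $a\ge1$,
\[
 \Pr[|V\cap D|\ge2^a-1]\le4(\alpha2^{j-a})^a.
\]
\end{lemma}

\begin{proof}
A linearly independent $a$-tuple lies in $V$ with probability at most
$(2^j/|G|)^a$. So the expected number of such tuples in $V\cap D$ is at most
$(\alpha2^j)^a$. Any $2^a-1$ nonzero vectors contain at least
$\prod_{s=0}^{a-1}(2^a-2^s)\ge\gamma2^{a^2}$ of them. Apply Markov's inequality.
\end{proof}

The next lemma says that, apart from a small error, an excess by more than a
factor $2^{c-1}$ can be charged to subspaces of codimension $c$ that contain
$V$.

\begin{lemma}[Large intersections and restrictions]\label{lem:core}
Let $c\ge1$ be an integer, let $0<\eps,\theta\le1$, and suppose
$\theta\ge(1+\eps)2^{c-1}\alpha$. Let $j=i+d$, where $i$ and $d\ge2$ are integers
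and $\rho:=\eps^2\theta2^i\ge2^{10}$. Then, for every family $\A$ of
$j$-dimensional subspaces,
\[
 \Pr\bigl[V\in\A,\ |V\cap D|\ge\theta2^j\bigr]
 \le2^{-cd}\max_H\Pr[V\in\A\mid V\le H]
 +8\left(\frac{2^{9-c}}{\rho}\right)^{d-1}.
\]
Here $H$ ranges over subspaces of codimension $c$ and dimension at least $j$,
and an empty maximum is $0$.
\end{lemma}

\begin{proof}
We may assume $\alpha>0$. Let $f:=1_D$, and for a character $\chi$ of $G$ let
$\hat f(\chi):=\E_x[f(x)\chi(x)]$. Then $|\hat f(\chi)|\le\alpha$. By Parseval's
identity, $w(\chi):=\hat f(\chi)^2/\alpha$ is a probability distribution. We
regard the characters as a vector space over $\F_2$, and write $V^\perp$ for
those that are trivial on $V$. Call $V$ \emph{exceptional} if
\[
 w(V^\perp\setminus\Lambda)>2^{-i}
 \quad\text{for every subspace }\Lambda\le V^\perp\text{ with }\dim\Lambda<c.
\]

Draw $\chi_1,\dots,\chi_c$ independently from $w$. For a fixed exceptional $V$,
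they are linearly independent and lie in $V^\perp$ with probability at least
$2^{-ic}$. For fixed linearly independent $\chi_1,\dots,\chi_c$, their common
kernel $H$ contains $V$ with probability at most $2^{-jc}$. Therefore
\[
 \Pr[V\in\A,\ V\text{ exceptional}]
 \le2^{ic}2^{-jc}\max_H\Pr[V\in\A\mid V\le H].
\]
This is the first term.

Let $\mathcal E$ be the event that $V$ is not exceptional and
$|V\cap D|\ge\theta2^j$. It remains to bound $\Pr[\mathcal E]$. For a subspace
$U$ of dimension $i$, define
\[
 f_U(x):=\E_{v\in U}[f(x+v)]=\sum_{\chi\in U^\perp}\hat f(\chi)\chi(x),
 \qquad
 D_U:=\{x+U:f_U(x)\ge(1-\eps/4)\theta\}.
\]
Fix $V$ satisfying $\mathcal E$, and let $U$ be a uniform $i$-dimensional
subspace of $V$. A character that is nontrivial on $V$ is trivial on $U$ with
probability at most $2^{-i}$. We use this twice.

First, let $\theta'\ge\theta$ be the mean of $f$ on $V$. Parseval's identity on
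$V$ gives $\E_U\E_{x\in V}(f_U(x)-\theta')^2\le2^{-i}\theta'$. On a coset outside
$D_U$ we have $\theta'-f_U\ge\eps\theta'/4$. So the expected fraction of $V/U$
outside $D_U$ is at most $16/\rho\le1/64$.

Second, choose $\Lambda\le V^\perp$ with $\dim\Lambda<c$ and
$w(V^\perp\setminus\Lambda)\le2^{-i}$. Put
$g:=\sum_{\chi\in\Lambda}\hat f(\chi)\chi$. Then
$g\le2^{c-1}\alpha\le(1-\eps/2)\theta$ everywhere, and
\[
 \E_U\E_{x\in G}(f_U(x)-g(x))^2
 \le\sum_{\chi\in V^\perp\setminus\Lambda}\hat f(\chi)^2
   +2^{-i}\sum_{\chi\notin V^\perp}\hat f(\chi)^2
 \le2^{1-i}\alpha .
\]
On the cosets in $D_U$ we have $f_U-g\ge\eps\theta/4$. So the expected density
of $D_U$ in $G/U$ is at most $32\alpha/(\rho\theta)\le2^{6-c}/\rho$.

By Markov's inequality, with probability at least $1/2$ over $U$,
\begin{equation}\label{eq:DU}
 D_U\text{ has density at most }2^{8-c}/\rho\text{ in }G/U
 \text{ and contains at least }15/16\text{ of }V/U.
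\end{equation}
Now sample the pair $(U,V)$ in the other order. The set $D_U$ depends only on
$U$, and given $U$, the space $V/U$ is a uniform $d$-dimensional subspace of
$G/U$. Under \eqref{eq:DU} it contains at least $2^{d-1}-1$ nonzero elements of
$D_U$. Lemma~\ref{lem:tuples} with $a=d-1$ gives
$\Pr[\mathcal E]/2\le4(2^{9-c}/\rho)^{d-1}$.
\end{proof}

\subsection{The tail bound and its sharpness}

\begin{theorem}[Fixed-bucket tail]\label{thm:bucket}
Let $c\ge1$ be an integer, $0<\eps\le1$ and $r>0$.
\begin{enumerate}[label=(\alph*)]
\item If $r\ge(1+\eps)2^{c-1}\alpha2^j$, then
 $\Pr[|V\cap D|\ge r]\le\bigl(2^{14}/(\eps^2r)\bigr)^c$.
\item If $0\notin S$ and $r\ge(1+\eps)2^{c-1}\lambda$, then
 $\Pr[\Load_h(y)\ge r]\le2\bigl(2^{14}/(\eps^2r)\bigr)^c$ for every $y$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) We may assume $\theta:=r2^{-j}\le1$. Let $i$ be the least integer with
$\eps^2\theta2^i\ge2^{10}$, and let $d:=j-i$. Then
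$2^{-d}<2^{11}/(\eps^2r)$, so the claim is trivial if $d\le3$. If $d\ge4$, apply
Lemma~\ref{lem:core} to the family of all $j$-dimensional subspaces. It bounds
the probability by
\[
 2^{-cd}+8\cdot2^{-(c+1)(d-1)}\le2^{-cd}+2^{-c(d-1)}\le(4\cdot2^{-d})^c.
\]

(b) For $y=0$, apply (a) to the kernel; the factor $2$ is not needed. All
nonzero bins have the same load distribution. If $y'$ is a uniform bin, then
$(x,s)\mapsto h(x)+sy'$ is a uniform linear map on $\F_2^{u+1}$, and its zero
bucket on $S\times\{1\}$ has size $\Load_h(y')$. Since $\Pr[y'\ne0]\ge1/2$, the
case $y\ne0$ follows.
\end{proof}

The rank formula for random matrices gives, for $1\le c\le\ell$ and $a\ge1$,
\begin{equation}\label{eq:rank}
 \Pr[\text{a uniform }\ell\times(\ell+a-c)\text{ matrix over }\F_2
 \text{ has rank }\ell-c]\ge\gamma^22^{-ac}\ge2^{-ac}/16;
\end{equation}
see \cite[Appendix~B]{Bsh}.

\begin{remark}[Sharpness]
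Let $\lambda=2^{a-c}$. As in~\cite{Bsh}, take the nonzero vectors of a space of
dimension $\ell+a-c$ and one further key. By \eqref{eq:rank}, for every $r$ with
$2^{c-1}\lambda\le r\le2^c\lambda-1$, the zero bucket has load at least $r$ with
probability at least $(2r)^{-c}/16$. So the exponent in
Theorem~\ref{thm:bucket} cannot be increased.
\end{remark}

\section{The Maximum-Load Tail}\label{sec:main}

This section proves the main theorem, for $m$ keys and $n$ bins.

\begin{theorem}[Integer-exponent tail]\label{thm:main}
For every $0<\eps\le1/3$ there is a constant $C_\eps$ such that the following
holds for all $m$ and $n=2^\ell$, and all positive integers $T,c$ with
$2^{c-1}\le T$. Let $K$ be given by \eqref{eq:K}.
\begin{enumerate}[label=(\alph*)]
\item If $K\ge(1+\eps)2^{c-1}$, then $\Tail(T)\le(C_\eps/T)^c$.
\item If $2^{c-2}\le K\le(1-\eps)2^c$, $c\le\ell$ and $T\ge C_\eps$, then
 $\Tail(T)\ge(C_\eps T)^{-c}$.
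\end{enumerate}
\end{theorem}

When $m\ge n$ we have $K<T$, so the condition $2^{c-1}\le T$ is automatic in
(a). Both parts use the following inequality, valid for $0<\mu\le T$ and
$0\le s<1$:
\begin{equation}\label{eq:gap}
 I((1-s)\mu,T)-I(\mu,T)=-T\ln(1-s)-s\mu\ge s^2T/2.
\end{equation}

\subsection{The potential framework}

Let $G:=\F_2^u$ with $u$ large, let $k:=u-\ell$, and let $V\le G$ be a uniform
$k$-dimensional subspace. Let $\A$ be the family of $k$-dimensional subspaces
that have a coset containing at least $T$ keys. Our goal is to bound
$p:=\Pr[V\in\A]$.

A subspace $W$ has \emph{level} $j$ if $\dim W=k-j$. For nonzero $v\in G/W$, we
write $W+v$ for the subspace spanned by $W$ and $v$. Fix a base $b>1$, and define
\[
 g_W(x):=b^{|(x+W)\cap S|}-1,\qquad
 \phi(W):=\E_x[g_W(x)],\qquad
 \eta_W(v):=\frac{\E_x[g_W(x)g_W(x+v)]}{\phi(W)^2}.
\]
The potential of~\cite{JKZ} is $1+\phi(W)$. The function $\eta_W$ on $G/W$ is
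nonnegative and has mean $1$. By Cauchy--Schwarz, it is largest at $0$. Hence,
for $W<H\le G$,
\begin{equation}\label{eq:mean}
 \E_{v\in(H/W)\setminus\{0\}}[\eta_W(v)]\le\E_{v\in H/W}[\eta_W(v)]\le[G:H].
\end{equation}
For $B\ge1$ and $W$ of level $j$, define the rescaled potentials
\[
 X_B(W):=1+B\phi(W),\qquad \Psi_B(W):=2^j\ln X_B(W).
\]

\begin{lemma}[Rescaled potential]\label{lem:potential}
We have $\Psi_B(\{0\})\le B\lambda(b-1)$, and $\Psi_B(V)\ge T\ln b-\ln n$ for
every $V\in\A$. If $W$ has level $j\ge1$ and $v\in G/W$ is nonzero, then
\begin{equation}\label{eq:X}
 X_B(W+v)=X_B(W)^2+\bigl(\eta_W(v)/B-1\bigr)\bigl(X_B(W)-1\bigr)^2 .
\end{equation}
If moreover $\eta_W(v)\le\beta B$ with $\beta\ge1$, then
\begin{equation}\label{eq:step}
 \Psi_B(W+v)-\Psi_B(W)\le
 \min\bigl\{2^{j-1}\ln\beta,\ \beta\,2^{-j-1}\Psi_B(W)^2\bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from $\phi(\{0\})=\lambda(b-1)2^{-k}$. If $V\in\A$, then
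$X_B(V)\ge1+(b^T-1)/n\ge b^T/n$. Each coset of $W+v$ is a union of two cosets of
$W$, so $1+g_{W+v}(x)=(1+g_W(x))(1+g_W(x+v))$. Averaging gives
$\phi(W+v)=2\phi(W)+\eta_W(v)\phi(W)^2$, which is \eqref{eq:X}. With
$X:=X_B(W)$, the left side of \eqref{eq:step} is then at most
$2^{j-1}\ln\bigl(1+(\beta-1)(1-1/X)^2\bigr)$. Finally,
$0\le1-1/X\le\min\{1,\ln X\}$.
\end{proof}

We also track the conditional probabilities
\[
 p(W,H):=\Pr[V\in\A\mid W\le V\le H],\qquad p(W):=p(W,G).
\]
Let $W$ have level $j\ge1$, condition on $W\le V\le H$, and let $v$ be a uniform
nonzero vector of $V/W$. Then $v$ is uniform on $(H/W)\setminus\{0\}$, and given
$v$, the space $V$ is uniform subject to $W+v\le V\le H$. So for every
$D\subseteq(H/W)\setminus\{0\}$,
\begin{equation}\label{eq:avg}
 \E_v\bigl[1_{v\notin D}\,p(W+v,H)\bigr]
 =\E\left[1_{V\in\A}\Bigl(1-\frac{|(V/W)\cap D|}{2^j-1}\Bigr)
 \;\middle|\;W\le V\le H\right].
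\end{equation}

\subsection{The upper bound}

At each level we forbid the vectors with large $\eta_W$, and use \eqref{eq:avg}
to find an allowed vector that keeps $p(W)$ large. By \eqref{eq:step}, we need to
be strict only at the boundedly many levels with $2^j\approx T$. These levels
contribute the main term $T^{-c}$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Set $B:=(1+\eps/2)2^{c-1}$ and $b:=T/(B\lambda)>1$. Since $B\le(1-\eps/4)K$,
inequality \eqref{eq:gap} gives $I(B\lambda,T)\ge\ln n+\eps^2T/32$. By
Lemma~\ref{lem:potential},
\begin{equation}\label{eq:target}
 \Psi_B(\{0\})\le T-B\lambda,\qquad
 \Psi_B(V)\ge T-B\lambda+\eps^2T/32\quad\text{for }V\in\A .
\end{equation}
Let $J:=\lfloor\log T\rfloor$, so that $c\le J+1$. Fix an integer
$L=L(\eps)\ge24$ with $13\cdot2^{-L/2}<\eps^2/32$. We may assume
$2^{J-L}\ge8/\eps$, since the claim is trivial for $T\le C_\eps$. Assign
parameters to the levels $1\le j\le k$ as follows:
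\[
\begin{array}{ll|ccc}
 &&\beta_j&\theta_j&q_j\\ \hline
 \text{high:}&j=J+s,\ s>L&2^{s/2}&4\cdot2^{-s/2}&(2^{14-s/2}/T)^c\\[2pt]
 \text{middle:}&|j-J|\le L&1&1-\eps/8&(2^{L+22}/(\eps^2T))^c\\[2pt]
 \text{low:}&j=J-s,\ L<s<J&2^{2^{s/2}}&1/2&4^{-s}(2/T)^c
\end{array}
\]
For $W$ of level $j$, let $D_W:=\{v\ne0:\eta_W(v)>\beta_jB\}$. Its density in
$G/W$ is at most $1/(\beta_jB)$. With $r_j:=\theta_j(2^j-1)$, we claim that
\begin{equation}\label{eq:q}
 \Pr\bigl[|(V/W)\cap D_W|>r_j\bigm|W\le V\bigr]\le q_j .
\end{equation}

At a high level, $r_j\ge2^{j+1}/\beta_j$. This is at least both
$2^c2^j/(\beta_jB)$ and $T2^{s/2}$. So Theorem~\ref{thm:bucket}(a), with $1$ in
place of $\eps$, gives \eqref{eq:q}.

At a middle level,
\[
 r_j\ge(1-\eps/4)2^j\ge(1+\eps/8)2^{c-1}2^j/B,
 \qquad r_j\ge T2^{-L-2}.
\]
So Theorem~\ref{thm:bucket}(a), with $\eps/8$ in place of $\eps$, gives
\eqref{eq:q}.

At a low level, the event in \eqref{eq:q} implies
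$|(V/W)\cap D_W|\ge2^{j-1}$. Lemma~\ref{lem:tuples} with $a:=\max\{1,j-1\}$
bounds its probability by
\[
 4\bigl(2/(\beta_jB)\bigr)^a\le2^{2-ac-a(2^{s/2}-2)}.
\]
We have $a\ge J-s-1$, and hence $a(s+2)\ge J$. Also
$2^{s/2}-2\ge4(s+1)(s+2)$ for $s\ge25$. Thus
\[
 ac+a(2^{s/2}-2)\ge cJ-c(s+1)+4J(s+1)\ge cJ+2s+2,
\]
where we used $4J\ge c+2$. The probability is therefore at most
$4^{-s}2^{-cJ}\le q_j$. This proves \eqref{eq:q}.

By \eqref{eq:avg} and \eqref{eq:q}, if $p(W)>q_j$, then some nonzero
$v\notin D_W$ satisfies
\[
 p(W+v)\ge(1-\theta_j)(p(W)-q_j).
\]
Let $\Pi_j:=\prod_{i=j+1}^k(1-\theta_i)$. The last inequality reads
$p(W+v)/\Pi_{j-1}\ge p(W)/\Pi_j-q_j/\Pi_j$.

Suppose that $p>\sum_{j=1}^kq_j/\Pi_j$. Starting from $W=\{0\}$, we can then
take such a step at every level. We end at a subspace $V$ of level $0$ with
$p(V)>0$, which means $V\in\A$. As long as $\Psi_B\le2T$, inequality
\eqref{eq:step} bounds the increase of $\Psi_B$ by $4T2^{-s/2}$ at a high level,
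by $0$ at a middle level, and by $T2^{-s/2}$ at a low level. These bounds sum to
at most $13\cdot2^{-L/2}T<\eps^2T/32$. By induction $\Psi_B\le2T$ holds
throughout, and the final value contradicts \eqref{eq:target}.

Hence $p\le\sum_jq_j/\Pi_j$. The $\theta_j$ of the high levels sum to less than
$1/2$. So $1/\Pi_j\le C':=2(8/\eps)^{2L+1}$ at the high and middle levels, and
$1/\Pi_{J-s}\le2^sC'$ at the low levels. Summing the geometric series gives
\[
 p\le C'\left[\left(\frac{2^{14}}T\right)^c
 +(2L+1)\left(\frac{2^{L+22}}{\eps^2T}\right)^c
 +\left(\frac2T\right)^c\right]\le\left(\frac{C_\eps}T\right)^c.\qedhere
\]
\end{proof}

\subsection{A matching lower bound}

The example is a random subset of a small space. We use two facts about the
binomial distribution. If its mean is an integer, then the mean is a
median~\cite{KB}. Also, for integers $T,Q$ with $0<\mu\le T\le Q/2$,
\begin{equation}\label{eq:binomial}
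 \Pr[\Bin(Q,\mu/Q)=T]\ge\frac{\exp(-I(\mu,T)-2T^2/Q)}{e\sqrt T}.
\end{equation}
This follows from $\binom QT\ge Q^Te^{-2T^2/Q}/T!$, from
$(1-\mu/Q)^{Q-T}\ge e^{-\mu}$, and from $T!\le e\sqrt T(T/e)^T$.

\begin{lemma}[Random subset of a subspace]\label{lem:subset}
Let $1\le c\le\ell$, let $Q=2^a\ge2^c\max\{1,\lambda\}$, and put
$\pi:=\Pr[\Bin(Q,2^c\lambda/Q)\ge T]$. If $\pi\ge3/4$ or $n2^{-c}\pi\ge2$, then
$\Tail(T)\ge Q^{-c}/64$.
\end{lemma}

\begin{proof}
Let $u:=\ell+a-c$. Put each vector of $\F_2^u$ into $S$ independently with
probability $m2^{-u}=2^c\lambda/Q$. Then $|S|\le m$ with probability at least
$1/2$. A fixed map $h$ of rank $\ell-c$ has $n2^{-c}$ nonempty fibers, each of
size $Q$. For such a map,
\[
 \Pr_S[\M(S,h)<T]=(1-\pi)^{n2^{-c}}\le1/4.
\]
By averaging, some $S$ with $|S|\le m$ has $\M(S,h)\ge T$ for at least a quarter
of the maps of rank $\ell-c$. Enlarge $S$ to size $m$ and apply \eqref{eq:rank}.
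\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $\mu:=2^c\lambda\le4K\lambda<4T$ and $\mu':=(1-\eps/2)\mu$. We apply
Lemma~\ref{lem:subset} with the power of two $Q$ in
$[32T/\eps^2,64T/\eps^2)$.

If $T\le\mu'$, Chebyshev's inequality gives $\pi\ge1-4/(\eps^2T)$. Suppose
$T>\mu'$. Since $K\lambda\le(1-\eps/2)\mu'$, inequality \eqref{eq:gap} gives
$I(\mu',T)\le\ln n-\eps^2T/8$. The binomial tail increases with its mean, so we
may use \eqref{eq:binomial} with $\mu'$. As $2^c\le2T$, this gives
\[
 n2^{-c}\pi\ge\frac{e^{\eps^2T/16}}{2eT^{3/2}} .
\]
In both cases the lemma applies once $T$ is large in terms of $\eps$.
\end{proof}

\subsection{The tail at the second-order scale}

We now translate the theorem to the thresholds \eqref{eq:R}. Put
$F_0:=1-\ln\ln2\approx1.367$.

\begin{corollary}[Exact order at the second-order scale]\label{cor:second}
Let $m=n$. Fix an integer $c\ge1$ and a real $F$ with
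$(c-1)\ln2<F-F_0<c\ln2$. Then, as $\ell\to\infty$,
\[
 \sup_S\Pr\left[\M(S,h)\ge
 \Bigl(1+\frac{\ln\ln\ell+F}{\ln\ell}\Bigr)\frac{\ell}{\log\ell}\right]
 =\Theta\left(\Bigl(\frac{\log\ell}{\ell}\Bigr)^c\right).
\]
\end{corollary}

\begin{proof}
Let $R$ be as in \eqref{eq:R}, and let $T:=\lceil R\ell/\log\ell\rceil$. Then
$n^{1/T}\sim\ell^{1/R}$ and $\ell^{1-1/R}\sim e^F\ln\ell$. By \eqref{eq:K},
$K\to e^{F-1}\ln2=e^{F-F_0}\in(2^{c-1},2^c)$. Apply Theorem~\ref{thm:main}.
\end{proof}

\section{The tail near the jumps}\label{sec:jumps}

In this section $m=n$ and $K\ge1$ is bounded, so $T\sim\ln n/\ln\ln n$. Implied
constants may depend on $c$, but not on $\delta$.

\begin{theorem}[Transitions between exponents]\label{thm:jumps}
Fix an integer $c\ge1$, and let $m=n$ be sufficiently large.
\begin{enumerate}[label=(\alph*)]
\item If $K=1+\delta$ with $0\le\delta\le1/100$, then
\[
 \Omega\left(\frac1{\delta T+\log T}\right)\le\Tail(T)
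 \le O\left(\frac{\log T}{\delta T+\log T}\right).
\]
\item If $K=(1-\delta)2^c$ with $|\delta|\le1/100$, then
\[
 \Omega\bigl((\log T)^{-2c}\bigr)\le
 \frac{\Tail(T)}{T^{-c-1}+(\delta_+/T)^c}\le O\bigl((\log T)^{6c+1}\bigr).
\]
\end{enumerate}
\end{theorem}

\subsection{Upper bounds}

Near a jump we can no longer let the potential grow by a constant fraction of
$T$. The following lemma completes $W$ to a member of $\A$ at a smaller cost. It
is proved in Appendix~\ref{app}.

\begin{lemma}[Completing a subspace]\label{lem:complete}
Let $W\le H\le G$, where $W$ has level $j$, $\dim H\ge k$ and $[G:H]\le B$.
If $p':=p(W,H)>0$, then some $V\in\A$ satisfies
\[
 \Psi_B(V)\le\Psi_B(W)+\min\bigl\{2^j\ln(1/p'),\ (j+1)/p'\bigr\}.
\]
\end{lemma}

To use it, we first reduce the number of remaining levels to $O(\log T)$.

\begin{lemma}[The first levels]\label{lem:start}
Let $c\ge0$ and $j_0:=\lceil(2c+8)\log T\rceil$. Suppose that $T\ge3$,
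$p\ge T^{-c-1}$ and $\Psi_B(\{0\})\le T$. Then some $W$ of level $j_0$ has
$p(W)\ge p/2$ and $\Psi_B(W)\le\Psi_B(\{0\})+1$.
\end{lemma}

\begin{proof}
Start from $W=\{0\}$ and consider a level $j>j_0$. By \eqref{eq:mean}, at most a
fraction $2^{-j/2}$ of the nonzero $v$ have $\eta_W(v)>2^{j/2}$. Since
$\E_v[p(W+v)]=p(W)$, one of the other vectors has $p(W+v)\ge p(W)-2^{-j/2}$. By
\eqref{eq:step}, adding it raises $\Psi_B$ by at most $2T^22^{-j/2}$, as long as
$\Psi_B\le2T$. Both claims follow from $\sum_{j>j_0}2^{-j/2}\le3T^{-c-4}$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:jumps}(a)]
We may assume $p\ge1/T$. Take $B=1$ and $b=T$. Then $\Psi_1(\{0\})\le T-1$,
while every $V\in\A$ has
\[
 \Psi_1(V)\ge T\ln T-I(K,T)=T-1+T\ln(1+\delta)-\delta\ge T-1+\delta T/2.
\]
Apply Lemma~\ref{lem:start} with $c=0$, and then Lemma~\ref{lem:complete} with
$H=G$. We get $\delta T/2\le1+2(j_0+1)/p$. Hence
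$p\,(\delta T+\log T)=O(\log T)$.
\end{proof}

For part (b) we allow two kinds of move. We either add a vector with small
$\eta_W$, or pass to a hyperplane in which $\A$ is much denser.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:jumps}(b)]
We may assume $p\ge T^{-c-1}$. Set
\[
 B:=2^c,\qquad B':=3B/4,\qquad b:=T/B,\qquad z:=T-B.
\]
By Lemma~\ref{lem:potential}, $\Psi_{B'}(\{0\})\le3z/4$, and every $V\in\A$ has
\begin{equation}\label{eq:heavy}
 \Psi_B(V)\ge z+I(B,T)-I(K,T)\ge z-2\delta_+T .
\end{equation}
Let $W$ be given by Lemma~\ref{lem:start}, applied to $\Psi_{B'}$, and let
$H:=G$. Put
\[
 \eps:=\frac1{100j_0},\qquad j_1:=\lfloor\log(T/\log^2T)\rfloor,
\]
and let $i$ be the least integer with $\eps^32^i\ge2^{2c+16}$. Thus
$2^i=O(\log^3T)$.

We repeat the following step while the level $j$ of $W$ exceeds $j_1$ and
$[G:H]<B$. We maintain $p(W,H)\ge p/4$.

Let $D$ be the set of nonzero $v\in H/W$ with $\eta_W(v)>B'$. By
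\eqref{eq:mean}, its density in $H/W$ is $\alpha\le(B/2)/B'=2/3$. Apply
Lemma~\ref{lem:core} in $H/W$, with codimension $1$, $\theta:=\alpha+\eps$ and
$d:=j-i$. Here $\rho\ge2^{2c+16}$ and $d-1\ge\frac12\log T$. So the second term
in that lemma is at most $8T^{-c-4}\le\eps\,p(W,H)$. There are two cases.
\begin{enumerate}[label=(\roman*)]
\item Some hyperplane $H'$ of $H$ containing $W$ has
 $p(W,H')\ge\eps2^dp(W,H)$. Replace $H$ by $H'$. This multiplies $p(W,H)$ by at
 least $\eps2^d=\Omega(2^j/\log^4T)$, which exceeds $1$.
\item There is no such hyperplane. Then, given $W\le V\le H$, the event that
 $V\in\A$ and $|(V/W)\cap D|<\theta2^j$ has probability at least
 $(1-2\eps)p(W,H)$. On this event the integrand on the right of \eqref{eq:avg}
 is at least $1-\alpha-2\eps$. Since $\Pr_v[v\notin D]\le1-\alpha$, some nonzero
 $v\notin D$ has
 \[
  p(W+v,H)\ge\frac{1-\alpha-2\eps}{1-\alpha}(1-2\eps)\,p(W,H)
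  \ge(1-8\eps)\,p(W,H).
 \]
 Replace $W$ by $W+v$. By \eqref{eq:step}, this does not increase $\Psi_{B'}$.
\end{enumerate}
Case (ii) occurs at most $j_0$ times, and $(1-8\eps)^{j_0}\ge1/2$. So
$p(W,H)\ge p/4$ is indeed maintained.

Let $W,H,j$ now denote the final values, and put $p':=p(W,H)$ and
$\sigma:=\min\{T^22^{-j},T\}$. We next show that using $B'$ instead of $B$ has
saved an amount of order $\sigma$. We have $X_{B'}(W)\le e^y$ for
$y:=(3z/4+1)2^{-j}$, and $X_B=1+\frac43(X_{B'}-1)$. For all $y\ge0$,
\[
 \ln\Bigl(1+\tfrac43(e^y-1)\Bigr)\le\tfrac43y-\tfrac2{21}\min\{y^2,y\},
\]
because the derivative of the left side is
$1+1/(4e^y-1)\le1+1/(3+4y)\le\frac43-\frac4{21}\min\{y,1\}$. Since
$2^jy\ge T/2$, it follows that $\Psi_B(W)\le z+2-\sigma/42$. Combining this with
Lemma~\ref{lem:complete} and \eqref{eq:heavy} gives
\begin{equation}\label{eq:sigma}
 \sigma/42\le2+2\delta_+T+\min\bigl\{2^j\ln(1/p'),\ (j+1)/p'\bigr\}.
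\end{equation}

If $j=j_1$, then $\sigma=T$, while the right side of \eqref{eq:sigma} is at most
$T/50+O(T/\log T)$. This is impossible for large $T$. Hence the process stopped
because $[G:H]=B$. So case (i) occurred $c$ times, each time at a level at least
$j$. Since $2^j\ge T^2/(\sigma\log^2T)$, we obtain
\[
 p=O\bigl(p'\,(2^{-j}\log^4T)^c\bigr)
 =O\bigl(p'\sigma^c\,T^{-2c}\log^{6c}T\bigr).
\]
By \eqref{eq:sigma}, either $\sigma=O(1+\delta_+T)$ or $p'\sigma=O(\log T)$. In
the first case $p'\sigma^c=O(1+(\delta_+T)^c)$, and in the second
$p'\sigma^c=O(T^{c-1}\log T)$. Both give the stated bound.
\end{proof}

\subsection{Lower bounds}

For the first jump we place only a small part of the keys in a small subspace.
The following lemma is proved in Appendix~\ref{app}.

\begin{lemma}[A partly independent key set]\label{lem:mixed}
Let $n$ be large, let $T\le\log n$ be an integer, and let $1\le x\le T/4$ satisfy
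$ne^{x/2}/T!\ge128$. Then there is a set $S$ of $n$ keys, containing at least
$(1-2x/T)n$ linearly independent keys, with
\[
 \Pr[\M(S,h)\ge T]\ge2^{-15}/x.
\]
\end{lemma}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:jumps}]
(a) By \eqref{eq:K}, $n=e^K(T/(eK))^T$, so $T!/n\le\sqrt T\,e^{\delta T}$. Apply
Lemma~\ref{lem:mixed} with $x:=2\delta T+\ln T+10$.

(b) Theorem~\ref{thm:main}(b), with $c+1$ in place of $c$, gives
$\Tail(T)=\Omega(T^{-c-1})$. This suffices if $\delta T<\log^2T$, since then
$(\delta_+/T)^c\le T^{-c-1}\log^{2c}T$. Suppose $\delta T\ge\log^2T$. Then
\[
 I(2^c,T)=\ln n+T\ln(1-\delta)+\delta2^c\le\ln n-\delta T/2 .
\]
Take the power of two $Q$ in $[8T/\delta,16T/\delta)$. By \eqref{eq:binomial},
the probability $\pi$ in Lemma~\ref{lem:subset} satisfies
$n2^{-c}\pi\ge2^{-c}e^{\delta T/4}/(e\sqrt T)\ge2$. Hence
$\Tail(T)=\Omega((\delta/T)^c)$.
\end{proof}

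\section{The expectation up to an additive constant}\label{sec:expectation}

Here and in the appendix we use a standard fact~\cite{DR}. The bin loads of
independently placed keys are negatively associated, and they remain so after
independent random variables are added to them. In particular, the probability
that all loads in a set of bins are below a threshold is at most the product of
the individual probabilities.

\begin{theorem}[Additive comparison with fully independent hashing]
\label{thm:expectation}
For any $m$, let $t>\lambda$ satisfy $I(\lambda,t)=\ln n$. Then
$\E[\M(S,h)]\le t$ for every set $S$ of $m$ keys. For $m=n$,
\[
 0<\limsup_{\ell\to\infty}\Bigl(\sup_{|S|=n}\E[\M(S,h)]-\E[M_n]\Bigr)\le2.
\]
\end{theorem}

\begin{proof}
Take $B=1$ and $b=t/\lambda$. For a uniform nonzero $v$, \eqref{eq:mean},
\eqref{eq:X} and Jensen's inequality give $\E_v[\Psi_1(W+v)]\le\Psi_1(W)$. So by
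Lemma~\ref{lem:potential},
\[
 \E[\M(S,h)]\ln b-\ln n\le\E[\Psi_1(V)]\le t-\lambda=t\ln b-\ln n.
\]
This proves the first claim.

Now let $m=n$ and $T:=\lfloor t\rfloor-1$. Then $I(1,T)\le\ln n-\ln T$. By
\eqref{eq:binomial} with $Q=n$, a bin receives $T$ fully independent keys with
probability $\Omega(\sqrt T/n)$. Hence $\Pr[M_n<T]\le e^{-\Omega(\sqrt T)}$, and
$\E[M_n]\ge t-2-o(1)$. This gives the upper bound on the limit superior.

For the lower bound, let $x:=50$. For each large integer $T$, choose the power
of two $n$ with
\[
 128e^{-x/2}\le n/T!<256e^{-x/2}.
\]
A union bound gives
\[
 \E[M_n]\le T-1+\sum_{s\ge T}\frac n{s!}\le T-1+512e^{-x/2}.
\]
Let $S$ be the set from Lemma~\ref{lem:mixed}. Its linearly independent keys are
placed independently. They alone give a fixed bin load $T-1$ with probability
$\Omega\bigl((1-2x/T)^T/(T-1)!\bigr)=\Omega(T/n)$. So
$\Pr[\M(S,h)<T-1]\le e^{-\Omega(T)}$, and
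\[
 \E[\M(S,h)]\ge(T-1)\Pr[\M(S,h)\ge T-1]+\Pr[\M(S,h)\ge T]
 \ge T-1+2^{-15}/x-o(1).
\]
Finally, $2^{-15}/50>512e^{-25}$.
\end{proof}

\section{Conclusion}

For $n$ keys and bounded $K>1$ away from the powers of two, the worst-case
maximum-load tail of binary linear hashing is $\Theta(T^{-\lceil\log K\rceil})$.
This order is attained by keys in a small subspace on which the map loses rank.
The upper bound comes from choosing the order of the kernel vectors, and from a
fixed-bucket bound with the same integer exponents.

Two gaps remain. Near the jumps our bounds differ by powers of $\log T$. We also
do not know the value of the limit superior in Theorem~\ref{thm:expectation},
only that it lies in $(0,2]$.

\appendix

\section{Proofs of the auxiliary lemmas}\label{app}

\subsection{Completing a subspace}

We need the spectral gap of the Grassmann graph. Let $E$ be a uniform
$d$-dimensional subspace of $\F_2^N$, where $d\ge1$, and let $E'$ be a uniform
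hyperplane of $E$. Then every real function $Y$ of $E$ satisfies
\begin{equation}\label{eq:spectral}
 \Var\bigl(\E[Y\mid E']\bigr)\le\tfrac12\Var(Y).
\end{equation}
This is trivial for $d=N$. Otherwise, write $[s]:=2^s-1$. The walk that moves
from $E$ to $E'$ and back up has transition matrix
$(A+[d]\,\mathrm{Id})/([d][N-d+1])$, where $A$ is the adjacency matrix of the
Grassmann graph. The second largest eigenvalue of $A$ is $4[d-1][N-d-1]-1$
\cite[Theorem~9.3.3]{BCN}. So that of the walk is
$2[d-1][N-d]/([d][N-d+1])<1/2$, which gives \eqref{eq:spectral}.

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
Let $W=W_j<W_{j-1}<\dots<W_0\le H$ be a uniform chain, with $W_i$ of level $i$.
Define
\[
 Y_0:=1_{W_0\in\A},\qquad Y_i:=\sqrt{\E[Y_{i-1}\mid W_i]},
 \qquad\tau:=\min_{V\in\A}\Psi_B(V).
\]
By \eqref{eq:mean} and \eqref{eq:X}, $\E[X_B(W_{i-1})\mid W_i]\le X_B(W_i)^2$.
Induction on $i$ gives $X_B(W_i)\ge e^{\tau2^{-i}}Y_i$. Put $a_i:=\E[Y_i]>0$.
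Since $Y_j$ is deterministic,
\[
 \tau\le\Psi_B(W)-2^j\ln a_j .
\]

Let $R_i:=\E[Y_i^2]/a_i^2$. Then $a_0=p'$ and $R_0=1/p'$. Since
$\E[Y_i^2]=a_{i-1}$, we have $a_i^2=a_{i-1}/R_i$, and therefore
\[
 -2^j\ln a_j=\ln(1/p')+\sum_{i=1}^j2^{i-1}\ln R_i .
\]
H\"older's inequality gives $\E[Y_i^2]^3\le\E[Y_i]^2\,\E[Y_i^4]$. Together with
\eqref{eq:spectral}, applied in $H/W$, this yields
\[
 R_i\le\frac{\E[Y_i^4]}{\E[Y_i^2]^2}
 \le\frac{a_{i-1}^2+\frac12\Var(Y_{i-1})}{a_{i-1}^2}
 =1+\frac{R_{i-1}-1}2 .
\]
Hence $R_i\le1+2^{-i}(1/p'-1)$, and so
$\ln R_i\le\min\{\ln(1/p'),\,2^{-i}/p'\}$. The first of these bounds gives
$-2^j\ln a_j\le2^j\ln(1/p')$. The second gives
$-2^j\ln a_j\le\ln(1/p')+j/(2p')\le(j+1)/p'$.
\end{proof}

\subsection{The partly independent key set}

\begin{proof}[Proof of Lemma~\ref{lem:mixed}]
Choose a multiple $\beta$ of $1/n$ with $x\le\beta T\le2x$, so that
$\beta\le1/2$. Let $Q=2^a$ lie in $[128\beta T,256\beta T)$. We work in
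\[
 \F_2^{\ell+a-1}\oplus\F_2^{(1-\beta)n}.
\]
Let $S_2$ be a basis of the second summand. Put each vector of the first summand
into $S_1$ independently with probability $2\beta/Q$. Then $\E|S_1|=\beta n$, so
$|S_1|\le\beta n$ with probability at least $1/2$.

By \eqref{eq:rank}, the restriction of $h$ to the first summand has rank
$\ell-1$ with probability at least $1/(16Q)$. Fix such a restriction. Each of the
$n/2$ bins in its image has load $Z_1+Z_2$, where
\[
 Z_1\sim\Bin(Q,2\beta/Q),\qquad Z_2\sim\Bin((1-\beta)n,1/n)
\]
are independent. For $0\le s\le\min\{T,4\beta T\}$ we have $s\le Q/2$ and
$2s^2/Q\le\beta T/4$. Since $T\le\log n$ and $n$ is large,
\[
 \Pr[Z_1=s]\ge\frac{(2\beta)^s}{4\,s!}\,e^{-\beta T/4},
 \qquad
 \Pr[Z_2=T-s]\ge\frac{(1-\beta)^{T-s}}{4\,(T-s)!}.
\]
Summing the products over these $s$ gives
\[
 \Pr[Z_1+Z_2=T]\ge\frac{e^{-\beta T/4}(1+\beta)^T}{16\,T!}\,
 \Pr\Bigl[\Bin\Bigl(T,\frac{2\beta}{1+\beta}\Bigr)\le4\beta T\Bigr]
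 \ge\frac{e^{x/2}}{32\,T!}\ge\frac4n .
\]
Here we used Markov's inequality and $\ln(1+\beta)\ge3\beta/4$.

By negative association, all $n/2$ loads are below $T$ with probability at most
$e^{-2}<1/4$. Averaging over $S_1$, we find a choice with $|S_1|\le\beta n$ and
\[
 \Pr_h[\M(S_1\cup S_2,h)\ge T]\ge\frac1{64Q}\ge\frac{2^{-15}}x.
\]
Add arbitrary keys to bring the size to $n$.
\end{proof}

\end{document}
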